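# The Exogeneity Needed to Avoid the Curse of Dimensionality in Temporal-Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense ReLU networks estimate a hierarchical composition from $m$ measurements at each of $n$ times at a rate that does not involve the ambient dimension $d$. We ask how much independence between design and noise this requires. Call a design exogenous of order $k$ if any $k$ design points are independent of all the noise. For sufficiently deep hierarchies that admit Lipschitz components, we determine the minimax rate up to logarithmic factors, for bounded $k$ and for polynomially growing $k$. A $p$-smooth component of $K$ variables adds the term $(nm\,k^{d/K-1})^{-2p/(2p+d)}$ to the known rate. Hence, at any fixed order $k\ge2$, compositions are as hard to estimate as arbitrary Lipschitz functions of $d$ variables. Under sparse sampling, the known rate returns only when $k$ reaches the number of network parameters. The lower bounds hold even when the design points are i.i.d. and the errors are i.i.d.

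## 1 Introduction

Deep neural networks are attractive in nonparametric regression largely because they exploit compositional structure. If the regression function is assembled from $p$-smooth functions of $K$ variables, then $N$ independent observations give the rate $N^{-2p/(2p+K)}$ in any ambient dimension (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021). This has been extended to time series (Ma and Safikhani, 2022) and to repeated measurements (Yan, Yao and Zhou, 2023; Li, 2026). Madrid Padilla, Zhang, Luo, Wang and Madrid Padilla (2024), henceforth MP, treat dependence in both time and space.

All these results need some form of exogeneity. The form in MP, their Assumption 4c, is unusually weak, since it concerns the design points one at a time. Their proof, in contrast, conditions on the whole design. For local averages little lies between these two extremes, because a variance involves only two observations at once. We show that for compositional estimation the minimax rate changes continuously between them, and we compute it.

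### 1.1 Temporal-Spatial Model

We observe $N=nm$ pairs $(x_{ij},y_{ij})\in[0,1]^d\times\mathbb R$ with

$$y_{ij}=f^*(x_{ij})+\gamma_i(x_{ij})+\epsilon_{ij},\qquad i\in[n],\ j\in[m].\tag{1}$$

Here $\gamma_i$ is the spatial noise at time $i$ and $\epsilon_{ij}$ is a measurement error. The function $f^*$ is a composition of components whose smoothness $p$ and number of inputs $K$ range over a set $\mathcal P$. Up to logarithms, the rate of MP is

$$\frac1n+\phi_N,\qquad \phi_N=\max_{(p,K)\in\mathcal P}N^{-\frac{2p}{2p+K}}.\tag{2}$$

### 1.2 Summary of Results

**The Rate at Order $k$.** Suppose that $\mathcal P$ contains a pair with $p=1$. Theorem 1 shows that the minimax rate under exogeneity of order $k$ is

$$\frac1n+\phi_N+\psi_{N,k},\qquad \psi_{N,k}=\max_{(p,K)\in\mathcal P}\bigl(Nk^{d/K-1}\bigr)^{-\frac{2p}{2p+d}}.\tag{3}$$

For example, take bivariate Lipschitz components and $d=10$. Then $\psi_{N,k}=(Nk^4)^{-1/6}$, which decreases from $N^{-1/6}$ at bounded $k$ to $\phi_N=N^{-1/2}$ at $k=\sqrt N$.

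**How Far the Assumptions Can Be Weakened.** At $k=1$ no estimator is consistent, although all the assumptions of MP hold as written (Proposition 4). No fixed order restores (2). Corollary 3 identifies the order that is necessary and sufficient.

**Smooth Components.** For general $\mathcal P$, Theorem 5 shows that (2) still requires a polynomially large order once $d$ is large.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and often index observations by $a\in[N]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L_2(\mu)$, where $\mu$ is the design law. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$, $m$, $k$ or $\mu$. Throughout, $N$ is sufficiently large.

### 1.4 Outline

Section 2 defines the function class. Section 3 gives the main result and its consequences, Section 4 treats smooth components, and Section 5 concludes. The theorems are proved in the Supplementary Material.

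## 2 Overview of Hierarchical Composition Models

Fix $C_0\ge1$ and a finite set $\mathcal P\subset[1,\infty)\times[d]$ that contains a pair with $K\ge2$. Let $p_{\min}$ be the smallest smoothness in $\mathcal P$.

**Definition 1.** Write $p=q+s$ with $q$ an integer and $0<s\le1$. A *$(p,K)$-component* is a $C_0$-Lipschitz function on $\mathbb R^K$ whose partial derivatives of orders $0,\dots,q$ are bounded by $C_0$, and whose derivatives of order $q$ are $s$-Hölder with constant $C_0$.

**Definition 2** (Kohler and Langer, 2021). Let $\mathcal H(0,\mathcal P)$ consist of the coordinate functions on $[0,1]^d$. Let $\mathcal H(l,\mathcal P)$ consist of the functions $u(f_1,\dots,f_K)$, where $(p,K)\in\mathcal P$, $u$ is a $(p,K)$-component, and $f_1,\dots,f_K\in\mathcal H(l-1,\mathcal P)$.

We abbreviate $\mathcal H=\mathcal H(l,\mathcal P)$. The case $p_{\min}=1$ arises whenever the hierarchy may use maxima or absolute values.

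## 3 Minimax Rates under Finite-Order Exogeneity

### 3.1 Main Result

**Assumption 1** (Observation model). The data follow (1) with $f^*\in\mathcal H$.

**Assumption 2** (Noise conditions).

**a.** The $\gamma_i$ are identically distributed and jointly measurable. Each variable $Z=\gamma_i(x)$ or $Z=\epsilon_{ij}$ satisfies $\mathbb Ee^{tZ}\le e^{t^2}$ for all real $t$.

**b.** Each of the sequences $(\gamma_i)_i$ and $((\epsilon_{ij})_{j})_i$ is $\beta$-mixing, with $\beta(s)\le C_0e^{-s/C_0}$.

**Assumption 3** (Design and exogeneity of order $k$).

**a.** The $x_a$ are i.i.d. with an unknown law $\mu$ on $[0,1]^d$.

**b.** For every $\mathcal A\subset[N]$ with $|\mathcal A|\le k$, the three collections $(x_a)_{a\in\mathcal A}$, $(\gamma_i)_{i\in[n]}$ and $(\epsilon_a)_{a\in[N]}$ are mutually independent.

For every $k\ge1$ these conditions imply Assumptions 1–4 of MP. As in that paper, $\mu$ is unrestricted. The case $k=N$ is full independence of design and noise.

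Let $\mathcal M_k$ be the set of models satisfying Assumptions 1–3, and put

$$\mathfrak R_k=\inf_{\widehat f}\sup_{\mathcal M_k}\mathbb E\|\widehat f-f^*\|^2 .$$

**Theorem 1.** *Suppose that $p_{\min}=1$. For every $l\ge1$ and $k\ge2$,*

$$\mathfrak R_k\lesssim \frac1n+(\phi_N+\psi_{N,k})\log^2N .$$

*Conversely, for every $\eta\in(0,1)$ there is $l_0=l_0(d,\eta)$ such that, if $l\ge l_0$ and either $k\le1/\eta$ or $k\ge N^\eta$, then*

$$\mathfrak R_k\gtrsim \frac1n+\phi_N+\frac{\psi_{N,k}}{\log N}.$$

Since $\mathfrak R_k$ is nonincreasing in $k$, the lower bound extends to the remaining orders with a loss of at most $N^{d\eta}$.

The term $\psi_{N,k}$ arises as follows. Order $k$ controls $k$ moments of an empirical average, which suffices for a union bound over $e^{O(k)}$ functions. At accuracy $\delta$, a $(p,K)$-component has that many distinguishable restrictions to a cube of side $w=\delta^{1/p}k^{1/K}$. Fitting each cube separately uses $w^{-d}k$ parameters, and the equation $\delta^2=w^{-d}k/N$ gives (3). The lower bound says that no method can pool information across cubes more efficiently.

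The models behind this term are very regular. In them $\gamma_i=0$, the errors are i.i.d., and any $k$ errors are also independent of the whole design. In particular, any $k$ observations are exactly i.i.d., and any $s$ time points are exactly independent when $k\ge sm$. So no condition on boundedly many observations at a time, such as a cumulant condition of fixed order, can exclude them.

The closest earlier results correspond to $k=N$. Cai and Yuan (2011) found the two-term rate for univariate functional data. Yan, Yao and Zhou (2023) and Li (2026) obtain it for networks with independent units. Yang (2001) shows that dependence among Gaussian errors costs only the rate for estimating a mean, provided the design is independent of them. Deb and Mukherjee (2024) and Ziemann et al. (2024) study when mixing preserves i.i.d. rates, using coefficients that compare entire blocks of observations. We know of no earlier minimax rate in terms of the order of exogeneity.

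### 3.2 Fixed Order and the Critical Order

**Corollary 2.** *Let $p_{\min}=1$, fix $k\ge2$, and let $l$ be large enough. Up to logarithmic factors, $\mathfrak R_k$ has order $n^{-1}+N^{-2/(2+d)}$.*

This follows from Theorem 1 because $\phi_N\le N^{-2/(2+d)}\asymp\psi_{N,k}$. A histogram attains this rate over all Lipschitz functions (Section S3), so the compositional structure gives no polynomial gain.

Now suppose that $K<d$ for all pairs in $\mathcal P$, and define

$$k^*=\begin{cases}N\phi_N,&\phi_N\ge1/n,\\ \max_{(p,K)\in\mathcal P}\bigl(n^{d/(2p)}/m\bigr)^{K/(d-K)},&\phi_N<1/n.\end{cases}$$

**Corollary 3.** *Under the conditions of both parts of Theorem 1, there is $c>0$ such that*

$$\mathfrak R_k\lesssim\Bigl(\frac1n+\phi_N\Bigr)\log^2N\quad\text{if }k\ge k^*,\qquad 
\mathfrak R_k\gtrsim\Bigl(\frac1n+\phi_N\Bigr)\frac{(k^*/k)^c}{\log N}\quad\text{if }k\le k^*.$$

*Proof.* Let $\delta^2=\max(\phi_N,1/n)$ and $k_{p,K}=\{\delta^{-d/p}/(N\delta^2)\}^{K/(d-K)}$. The $(p,K)$ term of $\psi_{N,k}$ equals $\delta^2$ times a fixed positive power of $k_{p,K}/k$. Moreover, $\max k_{p,K}=k^*$. When $\delta^2=1/n$ this is immediate. When $\delta^2=\phi_N$, use $\delta^{-K/p}\le N\delta^2$, with equality for the hardest pair. ∎

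Up to a logarithm, $N\phi_N$ is the number of parameters in the wide architecture of MP.

### 3.3 Exogeneity of Order One

**Proposition 4.** *For every $l\ge1$ there is $h>0$ such that, for all $n$ and $m$, every estimator satisfies $\sup_{\mathcal M_1}\mathbb P(\|\widehat f-f^*\|\ge h)\ge1/4$.*

*Proof.* Let $\mu$ be uniform on two points with first coordinates $0$ and $1$, and put $\xi_a=2x_a^{(1)}-1$. For small $h$, the functions $f_\theta(x)=h\theta(2x^{(1)}-1)$, $\theta=\pm1$, belong to $\mathcal H$. Take $\gamma_i=0$ and $\epsilon_a=h\theta'\xi_a$, where $\theta'$ is one uniform sign independent of the design.

The errors are i.i.d. and independent of $\theta'$. Hence each $\xi_a=\theta'\epsilon_a/h$ is independent of all the errors, and the model lies in $\mathcal M_1$. Under either $f_\theta$, all responses vanish with probability $1/2$, independently of the design. Finally, $\|f_1-f_{-1}\|=2h$. ∎

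Thus Theorem 1 of MP needs a joint condition on design and noise beyond its stated assumptions, as its proof implicitly supposes. Corollary 3 measures how strong that condition must be.

### 3.4 Summary of Rates and Dominant Regimes

The table assumes $p_{\min}=1$ and $l$ large, and omits logarithms.

| Order of exogeneity | Minimax rate |
|---|---|
| $k=1$ | $1$ |
| fixed $k\ge2$ | $n^{-1}+N^{-2/(2+d)}$ |
| $N^\eta\le k\le k^*$ | $\psi_{N,k}$ |
| $k\ge\max(2,k^*)$ | $n^{-1}+\phi_N$, as under full independence |

## 4 Theoretical Results for Smooth Components

**Theorem 5.** *Let $p_{\min}\ge1$ be arbitrary.*

**a.** *If $k\ge\log N$, then $\mathfrak R_k\lesssim n^{-1}+(\phi_N+\psi_{N,k})\log N$.*

**b.** *For $\eta$, $l$ and $k$ as in the second part of Theorem 1, and with $\bar p=p\,p_{\min}$,*

$$\mathfrak R_k\gtrsim\frac1n+\phi_N+\frac1{\log N}\max_{(p,K)\in\mathcal P}\bigl(Nk^{d/K-1}\bigr)^{-\frac{2\bar p}{2\bar p+d}}.$$

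When $p_{\min}>1$ these bounds do not match in general, but the ambient dimension still enters. Let $(p,K)$ attain $\phi_N$, with $d>p_{\min}K$ and $l$ large. By part b, the rate $\phi_N$ requires $k\ge(N\phi_N)^{(d/p_{\min}-K)/(d-K)}$ up to logarithms.

**Remark 1.** The estimator in part a is least squares over a finite subset of $\mathcal H$, computed separately on each cube of a partition. By Theorem 3 of Kohler and Langer (2021), in the form of Supplementary Lemma 1 of MP, every member of $\mathcal H$ is uniformly within $C\sqrt{\phi_N}$ of a dense ReLU network with either architecture of MP. The proof is unchanged if the candidates are replaced by these networks. When $k\ge N\phi_N$ there is only one cube.

## 5 Conclusion

The dimension-free rate for temporal-spatial data rests on exogeneity of high order, and (3) gives the cost of each reduction in that order.

Several questions remain. The exact rate for $p_{\min}>1$ is open. Our least favorable designs are discrete, and we have not determined the rate for a uniform design. The lower bounds apply a fortiori when mixing designs are allowed, but the upper bounds use independent design points.

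# Supplementary Material

## S1 Outline of the Proofs of Theorems 1 and 5

The lower bound hides a second member of $\mathcal H$ in the noise, so that the data cannot tell it from $f^*$.

- **Step 1.** If $\mathcal H$ realizes $k$-wise independent signs of height $h$ on about $Nh^2\log N$ pairs of points, then $\mathfrak R_k\gtrsim h^2$ (Lemma S1). This varies Assouad's method (see Tsybakov, 2009), which needs all sign patterns.
- **Step 2.** On a subset of $[B]^d$ of density $ck^{1-d/K}$, such signs are products of boundedly many random tables, each indexed by a linear image in $\mathbb Z^K$ (Lemmas S2 and S3).
- **Step 3.** These products belong to $\mathcal H$ after rescaling (Lemma S4).

Step 2 borrows from hashing and coding theory. Obtaining high independence from tables through a unique-neighbor property is the method of Siegel (2004); see also Thorup (2013). Klassen and Woelfel (2012) index tables by values of integer polynomials. Lemma S2 combines the Wronskian argument of Guruswami and Kopparty (2016) with a discrete Brascamp–Lieb inequality, a pairing used for list recovery by Brakensiek et al. (2025). Describing a structured set through a random sample of it is an idea from additive combinatorics (Green, 2005). What we must add is the sharp density $k^{1-d/K}$, using a bounded number of fixed linear maps.

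The upper bound uses the moment method for limited independence (Schmidt, Siegel and Srinivasan, 1995).

## S2 Proof of the Lower Bounds

### S2.1 An Assouad Lemma under Finite-Order Exogeneity

**Lemma S1.** *Let $|\mathcal Z|=M$, and let $x_z^\xi$, for $z\in\mathcal Z$ and $\xi=\pm1$, be distinct points of $[0,1]^d$. Let $\Theta$ be a law on $\{\pm1\}^{\mathcal Z}$ under which any $k$ or fewer coordinates are independent uniform signs. Suppose that each $\theta$ in its support has an $f_\theta\in\mathcal H$ with $f_\theta(x_z^\xi)=h\xi\theta_z$. Put $s=8\log(200M)$. If*

$$sh\le1/2\qquad\text{and}\qquad100\,sNh^2\le M,$$

*then every estimator satisfies $\sup_{\mathcal M_k}\mathbb P(\|\widehat f-f^*\|\ge h/2)\ge1/7$.*

*Proof.* Take $\gamma_i=0$. Under a reference law $\Pi$, let all the variables $z_a,\xi_a,\epsilon_a$ be independent. Here $z_a$ is uniform on $\mathcal Z$, $\xi_a$ is a uniform sign, and $\epsilon_a$ is an equal mixture of $\mathcal N(h,1)$ and $\mathcal N(-h,1)$. Thus $\mathbb Ee^{t\epsilon_a}\le e^{t^2}$. Set $x_a=x_{z_a}^{\xi_a}$, and call $\{a:z_a=z\}$ the cell $z$. Expectations below are under $\Pi$, and bold letters denote whole arrays.

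**Step 1: erasing the signal in a cell.** Define

$$\ell_z^\theta=\prod_{a:z_a=z}\frac{e^{-h\theta_z\xi_a\epsilon_a}}{\cosh(h\epsilon_a)}=\prod_{a:z_a=z}\{1-\theta_z\xi_a\tanh(h\epsilon_a)\}.$$

By symmetry, $\mathbb E[\ell_z^\theta\mid\mathbf z,\boldsymbol\xi]=\mathbb E[\ell_z^\theta\mid\mathbf z,\boldsymbol\epsilon]=1$.

The error density is $\varphi(t)e^{-h^2/2}\cosh(ht)$, where $\varphi$ is the standard normal density. Tilting by $\ell_z^\theta$ turns it into $\varphi(t+h\theta_z\xi_a)$ within the cell. After tilting, the responses $h\theta_z\xi_a+\epsilon_a$ in that cell are therefore i.i.d. standard normal and independent of the $\xi_a$.

**Step 2: a bounded version.** Let $u_z^\theta$ be $\ell_z^\theta-1$ clipped to $[-1/4,1/4]$. Put $v_z^\theta=\mathcal Du_z^\theta$, where

$$\mathcal Du=u-\mathbb E[u\mid\mathbf z,\boldsymbol\xi]-\mathbb E[u\mid\mathbf z,\boldsymbol\epsilon]+\mathbb E[u\mid\mathbf z].$$

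Given $\mathbf z$, the variable $v_z^\theta$ depends only on $\theta_z$ and the variables in cell $z$. Also

$$|v_z^\theta|\le1,\qquad\mathbb E[v_z^\theta\mid\mathbf z,\boldsymbol\xi]=\mathbb E[v_z^\theta\mid\mathbf z,\boldsymbol\epsilon]=0.\tag{4}$$

Since $1\le\cosh^st\le\cosh(st)$, one factor of $\ell_z^\theta$ raised to the power $\pm s$ has mean at most

$$\mathbb E\cosh^2(sh\epsilon_a)\le\mathbb E\cosh(2sh\epsilon_a)\le e^{4s^2h^2}\le1+8s^2h^2.$$

Hence $\mathbb E(\ell_z^\theta)^{\pm s}\le(1+8s^2h^2/M)^N\le e^{0.08s}$. The clipping error obeys

$$|\ell-1-u|\le(4/5)^{s-1}\ell^s+(3/4)^s\ell^{-s},$$

so its mean is at most $3e^{-s/8}=3/(200M)$. The operator $\mathcal D$ fixes $\ell_z^\theta-1$ and has norm at most $4$ on $\mathcal L_1$. Therefore

$$\mathbb E|1+v_z^\theta-\ell_z^\theta|\le0.06/M.\tag{5}$$

**Step 3: the models.** Let $\mathbb Q_{\theta,\theta'}$ have density $\prod_z(1-\theta_z\theta'_zv_z^\theta)$ with respect to $\Pi$. By (4) this is a probability law, and the cells are independent given $\mathbf z$. Pair the regression function $f_\theta$ with the law

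$$\mathbb P_\theta=\int\mathbb Q_{\theta,\theta'}\,\Theta(d\theta').$$

Let $|\mathcal A|\le k$ and $\mathcal G=\sigma(\mathbf z,\boldsymbol\epsilon,\xi_{\mathcal A})$. The conditional mean of the density given $\mathcal G$ is

$$\prod_z\bigl(1-\theta_z\theta_z'\,\mathbb E[v_z^\theta\mid\mathcal G]\bigr).$$

By (4), only the cells that meet $\mathcal A$ can give a factor other than $1$. There are at most $k$ of them, so the average over $\theta'$ is $1$. Thus $\mathbb P_\theta=\Pi$ on $\mathcal G$. In the same way, $\mathbb P_\theta=\Pi$ on $\sigma(\mathbf z,\boldsymbol\xi,\epsilon_{\mathcal A})$. So the design is i.i.d., the errors are i.i.d., and the model belongs to $\mathcal M_k$.

**Step 4: indistinguishability.** Let $\mathbb D_{\theta,\theta'}$ be the law of the data under $f_\theta$ and $\mathbb Q_{\theta,\theta'}$. In every cell with $\theta_z\ne\theta'_z$, replace the factor $1+v_z^\theta$ by $\ell_z^\theta$. By (5) and conditional independence, this moves the law by at most $0.03$ in total variation.

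The modified data law is symmetric in $(\theta,\theta')$. Indeed, a cell where the signs agree depends only on their common value, and by Step 1 the other cells depend on neither. Hence

$$\mathrm{TV}(\mathbb D_{\theta,\theta'},\mathbb D_{\theta',\theta})\le0.06.$$

Draw $\theta,\theta'$ independently from $\Theta$. The fraction of coordinates on which they differ has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. In that case $\|f_\theta-f_{\theta'}\|\ge h$, and the probabilities of an error of at least $h/2$ under $\mathbb D_{\theta,\theta'}$ and $\mathbb D_{\theta',\theta}$ sum to at least $0.94$. Averaging gives the bound $0.94/6>1/7$. ∎

### S2.2 A Family of Linear Maps

Fix $K<d$ and put $\rho=d/K$. For $z\in\mathbb R^d$ let $P_z(t)=\sum_{i=1}^dz^{(i)}t^{i-1}$. For an integer $r$ define

$$A_rz=\bigl(P_z(r),P_z'(r),\dots,P_z^{(K-1)}(r)\bigr).$$

Each $A_r$ maps $\mathbb Z^d$ into $\mathbb Z^K$. Two distinct points agree under fewer than $d$ of these maps.

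We use Theorem 1.3 of Christ et al. (2015) in the following form. Suppose that $\alpha\in(0,1]$ and that $\dim V\le\alpha\sum_{r\in I}\dim A_rV$ for every subspace $V\subset\mathbb Q^d$. Then

$$\sum_{z\in\mathbb Z^d}\prod_{r\in I}g_r(A_rz)^\alpha\le1\tag{6}$$

for all nonnegative functions $g_r$ on $\mathbb Z^K$ with sum at most $1$.

**Lemma S2.** *Let $I$ be a finite set of at least $d^2$ integers. Then (6) holds with $\alpha=\rho/|I|$. Moreover, let $E\subset\mathbb Z^d$ satisfy $|A_rE|\le j$ for all $r\in I$, where $j\ge1$.*

**a.** *We have $|E|\le j^\rho$.*

**b.** *If $A_{r_1}$ and $A_{r_2}$ are constant on $E$ for distinct $r_1,r_2\notin I$, then $|E|\le j^{\rho-1-1/K}$.*

*Proof.* Regard $V$ as a space of polynomials, of dimension $v\ge1$. Its Wronskian $W$ is nonzero. Using a basis with distinct degrees gives $\deg W\le v(d-v)$.

For $r\in I$, take a basis with orders of vanishing $o_0<\dots<o_{v-1}$ at $r$. Then $\dim A_rV=|\{i:o_i<K\}|$. Also $W$ vanishes at $r$ to order at least

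$$\sum_i(o_i-i)\ge\min(v,K)-\dim A_rV.$$

Summing over $r$ gives

$$\sum_{r\in I}\dim A_rV\ge|I|\min(v,K)-v(d-v)\ge|I|Kv/d.$$

For the last inequality, note that $\min(v,K)-Kv/d$ equals $v(d-K)/d$ or $K(d-v)/d$. Both are at least $v(d-v)/d^2$. This proves (6), and the choice $g_r=\mathbf 1_{A_rE}/j$ proves part a.

For part b, fix $z_0\in E$. If $d\le2K$, then $E=\{z_0\}$. Otherwise each $z\in E$ satisfies

$$P_z-P_{z_0}=(t-r_1)^K(t-r_2)^KP_y,\qquad y\in\mathbb Z^{d-2K}.$$

For $r\in I$, Leibniz's rule shows that $A_rz$ determines $A_ry$. If $2K<d\le3K$, then $A_ry$ determines $y$, so $|E|\le j$. If $d>3K$, part a in dimension $d-2K$ gives $|E|\le j^{\rho-2}$. In all three cases the exponent is at most $\rho-1-1/K$. ∎

### S2.3 Highly Independent Signs

**Lemma S3.** *For $\eta\in(0,1)$ there are $R$, $B_0$ and $c>0$, depending only on $d$, $K$ and $\eta$, with the following property. Let $B\ge B_0$ and $k\le B^K$, and suppose that $k\le1/\eta$ or $k\ge B^\eta$. Then there is $\mathcal Z\subset[B]^d$ with $|\mathcal Z|\ge cB^dk^{1-\rho}$ such that, for independent uniform signs $T_r(v)$, any $k$ or fewer of the variables*

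$$\theta_z=\prod_{r=1}^RT_r(A_rz),\qquad z\in\mathcal Z,\tag{7}$$

*are independent uniform signs.*

*Proof.* Put $J=d^2+1$ and $\kappa=1/(2K)$. Choose $R>J$ so that

$$\varepsilon:=\frac{Jd}{R-J}\le\frac{\kappa\eta}{4d}.$$

In particular, $\rho\varepsilon\le1/4$ and $R\ge d/\eta$.

Call a nonempty $S\subset[B]^d$ a *stopping set* if, for each $z\in S$ and $r\in[R]$, there is a partner $z'\in S\setminus\{z\}$ with $A_rz'=A_rz$. If a nonempty $S$ is not a stopping set, some table entry occurs exactly once in $\prod_{z\in S}\theta_z$, so this product has mean zero. It therefore suffices to find a large $\mathcal Z$ that contains no stopping set of size at most $k$.

Each point of a stopping set has at least $R/d$ distinct partners. Hence $\mathcal Z=[B]^d$ works when $k\le1/\eta$.

Now let $k\ge B^\eta$. We claim that, for some constant $C_1\ge1$ and all $j\le k$,

$$\#\{\text{stopping sets of size }j\}\le(C_1k^{\rho-1})^j.\tag{8}$$

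Given (8), retain each point of $[B]^d$ independently with probability $(4C_1k^{\rho-1})^{-1}$. The expected number of retained stopping sets of size at most $k$ is at most $1/3$. The number of retained points has mean at least $B^K/(4C_1)$, so for large $B$ it exceeds half its mean with probability at least $1/2$. This gives the required set. It remains to prove (8).

**Step 1: four ways to predict a point.** For $U\subset[B]^d$ with $|U|\le j$, let $\mathcal C(U)$ be the set of $y\in\mathbb Z^d$ such that $A_iy\in A_iU$ for at least $J$ indices $i\in\{J+1,\dots,R\}$. Lemma S2a gives $|\mathcal C(U)|\le2^Rj^\rho$. For $r\in[J]$, put

$$F_r(z,U)=|\{y\in\mathcal C(U):A_ry=A_rz\}|.$$

With the convention $0/0=0$, define

$$\nu_0(z\mid U)=B^{-d},\qquad\nu_1(z\mid U)=\frac{\mathbf 1\{z\in\mathcal C(U)\}}{2^Rj^\rho},$$

$$\nu_2(z\mid U)=\frac1{Jj}\sum_{r=1}^J\frac{\mathbf 1\{z\in\mathcal C(U),\,A_rz\in A_rU\}}{F_r(z,U)},\qquad\nu_3(z\mid U)=\prod_{r=1}^J\Bigl(\frac{F_r(z,U)}{2^Rj^\rho}\Bigr)^{\rho/J}.$$

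Each has sum at most $1$ over $z\in[B]^d$. For $\nu_2$, group the points by the value of $A_rz$. For $\nu_3$, apply (6). Let $\nu$ be the average of the four.

Fix a stopping set $S$ of size $j$. Give its points independent uniform arrival times $\tau_z\in[0,1]$, and let $U_z$ be the set of points that arrive before $z$. We will show that for each $z\in S$,

$$\mathbb EX\le C,\qquad X:=-\log\{jk^{\rho-1}\nu(z\mid U_z)\}.\tag{9}$$

Jensen's inequality then gives

$$\sum_{\text{orderings }(z_1,\dots,z_j)\text{ of }S}\ \prod_{i=1}^j\nu(z_i\mid\{z_1,\dots,z_{i-1}\})\ge j!\,(e^Cjk^{\rho-1})^{-j}.$$

The sum of the left side over all $S$ is at most $1$, and $j!\ge(j/e)^j$. So (9) implies (8).

**Step 2: bounds on $X$.** Fix $z\in S$. Let $F=\min_{r\le J}F_r(z,S)\ge1$, attained at $r^*$, and put $L=\max(1,k^{\rho-1}/F)$. Define the events

$$G=\{z\in\mathcal C(U_z)\},\qquad G'=\{A_{r^*}z\in A_{r^*}U_z\},$$

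$$H=\{F_r(z,U_z)\ge\tau_z^JF/4\text{ for all }r\le J\}.$$

Choose one partner of $z$ for each index $i>J$. This gives at least $(R-J)/d$ distinct points, and $G$ holds if $J$ of them precede $z$. The rank of $z$ among these points is uniform, so $\mathbb P(G^c)\le\varepsilon$. Also $\mathbb P(G')\ge1/2$. Hence $\mathbb P(G\cap G')\ge1/4$.

We now use $\nu_0,\nu_1,\nu_2,\nu_3$ in turn, together with $j\le k$, $F_{r^*}(z,U_z)\le F$ and $F\ge j^{\rho-1}/L$. For a constant $C$,

$$X-C\le\begin{cases}d\log B&\text{always},\\0&\text{on }G,\\-\log L&\text{on }G\cap G',\\\rho\log L+\rho J\log(1/\tau_z)&\text{on }H.\end{cases}\tag{10}$$

When $L=1$, the third line follows from the second.

**Step 3: the case $L\ge k^\kappa$.** By (10) and the choice of $\varepsilon$,

$$\mathbb EX\le C+\varepsilon d\log B-\tfrac14\kappa\eta\log B\le C.$$

**Step 4: the case $L<k^\kappa$.** Here (10) gives

$$\mathbb EX\le C+\rho J+(\rho\varepsilon-\tfrac14)\log L+\mathbb P(H^c)\,d\log B.$$

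The third term is nonpositive. Since $k\ge B^\eta$, it suffices to show that $\mathbb P(H^c)\le Ck^{-\kappa/(J+1)}$.

Fix $r\le J$ and let $\mathcal Y=\{y\in\mathcal C(S):A_ry=A_rz\}$. Then $|\mathcal Y|\ge F>k^{\rho-1-\kappa}$. For each $y\in\mathcal Y$, choose a set $I(y)$ of $J$ indices above $J$, together with *witnesses* $w_i(y)\in S$ such that $A_iw_i(y)=A_iy$ for $i\in I(y)$.

Fix $w\in S$, a set $I$, and $i\in I$. On the set of $y$ with $I(y)=I$ and $w_i(y)=w$, both $A_r$ and $A_i$ are constant. Apply Lemma S2b with the index set $I\setminus\{i\}$, and sum over $I$ and $i$. It follows that $w$ is a witness for at most

$$\Delta=2^RJk^{\rho-1-2\kappa}\le Ck^{-\kappa}F$$

points of $\mathcal Y$.

Discard the points that have $z$ as a witness. For large $B$, at least $F/2$ remain. Let $Y$ count the remaining points all of whose witnesses precede $z$, so that $Y\le F_r(z,U_z)$. Given $\tau_z=\tau$, the mean of $Y$ is at least $\tau^JF/2$. Its variance is at most $J\Delta$ times its mean, because each point shares a witness with at most $J\Delta$ points. Chebyshev's inequality and a union bound over $r$ give

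$$\mathbb P(H^c\mid\tau_z=\tau)\le Ck^{-\kappa}\tau^{-J}.$$

Use this for $\tau\ge k^{-\kappa/(J+1)}$, and the bound $1$ for smaller $\tau$. This proves (9). ∎

### S2.4 Realizing the Signs in the Hierarchical Class

For $z\in[B]^d$, put $x_z^{+1}=2z/(3B)$ and $x_z^{-1}=(2z+e_1)/(3B)$, where $e_1$ is the first coordinate vector.

**Lemma S4.** *Let $(p,K)\in\mathcal P$ with $K<d$, and let $l\ge\lceil\log_2d\rceil+\lceil\log_2R\rceil+2$. There is $c_1>0$ such that, for every $B$ and all tables in (7), some $f\in\mathcal H$ satisfies*

$$f(x_z^\xi)=c_1B^{-\bar p}\,\xi\,\theta_z\qquad\text{for all }z\in[B]^d,\ \xi=\pm1.$$

*Proof.* A small multiple of a linear form in two variables, smoothly cut off outside a large ball, is an admissible component. Such components compute a fixed positive multiple of any given linear form in $D$ bounded inputs within $\lceil\log_2D\rceil$ levels. They also carry a value through unused levels, at the cost of a constant factor. So the coordinates of $c_2A_rx$ are available at level $\lceil\log_2d\rceil$, for a constant $c_2>0$.

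Define $t_r:\mathbb Z^K\to\{0,1\}$ as follows. For $v\in\mathbb Z^K$ and $b\in\{0,1\}$, set

$$(-1)^{t_1(2v+be_1)}=(-1)^bT_1(v),\qquad(-1)^{t_r(2v+be_1)}=T_r(v)\quad(r\ge2),$$

and let $t_r=0$ elsewhere. Take a smooth $\chi$ supported in $(-1/2,1/2)^K$ with $\chi(0)=1$. For a small constant $c_3$, the function

$$u_r(v)=c_3B^{-p}\sum_{w\in\mathbb Z^K}t_r(w)\,\chi(3Bv/c_2-w)$$

is a $(p,K)$-component.

Use all remaining levels but one to form a constant multiple of $\sum_ru_r(c_2A_rx)$. Since $A_re_1=e_1$, its value at $x_z^\xi$ is

$$\lambda\sum_{r=1}^Rt_r(2A_rz+be_1),\qquad\lambda=c_4B^{-p}\le1,\quad\xi=(-1)^b.$$

Finally, apply $v\mapsto c_5\lambda^{p_{\min}}\cos(\pi v/\lambda)$. For small $c_5$, this is a component of smoothness $p_{\min}$, with any further arguments ignored. ∎

### S2.5 Proof of Theorem 5b

The first two terms are classical. For $1/n$, take $\epsilon_{ij}=0$, let the $\gamma_i$ be independent standard normal constants, and compare $f^*=\pm c/\sqrt n$. For $\phi_N$, take a uniform design, $\gamma_i=0$ and independent Gaussian errors. The class $\mathcal H$ contains a fixed multiple of every $(p,K)$-component of the first $K$ coordinates, so the lower bound $N^{-2p/(2p+K)}$ of Stone (1982) applies.

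For the last term, fix $(p,K)\in\mathcal P$. If $K=d$ or $k>N^{K/(2\bar p+K)}$, its contribution is at most $N^{-2\bar p/(2\bar p+K)}\le\phi_N$. Otherwise put

$$B=\Bigl\lceil C_2(Nk^{\rho-1}\log N)^{1/(2\bar p+d)}\Bigr\rceil,\qquad h=c_1B^{-\bar p},$$

with $C_2\ge1$. For large $N$ we have $k\le B^K$ and $B_0\le B\le N$. Thus Lemmas S3 and S4 apply, with a level $l_0$ that can be chosen to depend only on $d$ and $\eta$.

They supply the family required by Lemma S1, with

$$N^d\ge M\ge cB^dk^{1-\rho}\ge c\,c_1^{-2}C_2^{2\bar p+d}Nh^2\log N.$$

Since $s\le8\log(200N^d)$, a large constant $C_2$ gives $M\ge100sNh^2$. Also $h$ is polynomially small in $N$, so $sh\le1/2$. Therefore

$$\mathfrak R_k\ge\frac{h^2}{28}\gtrsim\frac{(Nk^{\rho-1})^{-2\bar p/(2\bar p+d)}}{\log N}.$$

The case $p_{\min}=1$ is the lower bound of Theorem 1. ∎

## S3 Proof of the Upper Bounds

### S3.1 Local Entropy

**Lemma S5.** *Let $0<\delta\le w\le1$, and let $Q\subset[0,1]^d$ be a cube of side at most $w$. There is a $\delta$-net $\mathcal N_Q\subset\mathcal H$ for the supremum norm on $Q$ with*

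$$\log|\mathcal N_Q|\lesssim\log(2/\delta)+\max_{(p,K)\in\mathcal P}(w\delta^{-1/p})^K.$$

*Proof.* There are boundedly many composition trees, each with boundedly many nodes. All intermediate functions are uniformly bounded and Lipschitz. So for $x\in Q$, the input of each component stays in a cube of side $Cw$, whose center can be chosen among $(C/w)^K$ grid points.

On that cube, the Taylor polynomial of the component can be specified to accuracy $c\delta$ with entropy $C\log(2/\delta)$. The remainder, rescaled to the unit cube, has $p$-Hölder norm at most $Cw^p$. By Kolmogorov and Tikhomirov (1959), its entropy at accuracy $c\delta$ is at most $C\{1+(w^p/\delta)^{K/p}\}$.

Consider two members of $\mathcal H$ with the same tree, cubes and approximations. By induction along the tree and the Lipschitz property, they differ by at most $\delta$ on $Q$ when $c$ is small. Choose one member for each description that occurs. ∎

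### S3.2 Proof of Theorem 5a

**Step 1: the estimator.** Put

$$\delta^2=\phi_N+\psi_{N,k},\qquad w=\min\Bigl\{1,\min_{(p,K)\in\mathcal P}\delta^{1/p}k^{1/K}\Bigr\},$$

so that $N^{-1/2}\le\delta\le w$. Partition $[0,1]^d$ into $\lceil1/w\rceil^d$ equal cubes. On each cube $Q$, let $\widehat f$ minimize $\sum_{a:x_a\in Q}(y_a-f(x_a))^2$ over $f\in\mathcal N_Q$.

Let $q$ be the largest even integer not exceeding $\max\{\log N,\max_{\mathcal P}(w\delta^{-1/p})^K\}$. Then

$$2\le q\le k,\qquad\log|\mathcal N_Q|\lesssim q,\qquad w^{-d}q\lesssim N\delta^2.\tag{11}$$

To check the last bound when $w<1$, note that $w^{-d}k=\max_{\mathcal P}\delta^{-d/p}k^{1-d/K}\le N\delta^2$. When $w=1$, use $\delta^{-K/p}\le N\delta^2$ and $\log N\lesssim N\phi_N$.

**Step 2: truncation.** For $a=(i,j)$, let $\zeta_a(x)$ be $\gamma_i(x)+\epsilon_a$ clipped at $\pm\Lambda$, where $\Lambda=4\sqrt{\log N}$. Each $x_a$ is independent of the noise, so the probability that clipping affects some observation is at most $2/N$. Both $\widehat f$ and $f^*$ are bounded. We may therefore assume that $y_a=f^*(x_a)+\zeta_a(x_a)$, at a cost of $O(1/N)$.

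Put $\bar\zeta=N^{-1}\sum_a\zeta_a$. Davydov's (1968) inequality bounds a covariance at lag $s$ by $C\beta(s)^{1/2}$ times the product of the $\mathcal L_4$ norms. Apply it to $\gamma_i(x)$ and to $m^{-1}\sum_j\epsilon_{ij}$. Clipping changes each $\zeta_a(x)$ by $O(1/N)$ in mean square. Hence

$$\mathbb E\|\bar\zeta\|^2\lesssim1/n.\tag{12}$$

**Step 3: deviations.** For $f\in\mathcal N_Q$, write $g=(f-f^*)\mathbf 1_Q$. Its excess empirical loss is

$$\mathcal L(g)=\frac1N\sum_a(g^2-2g\zeta_a)(x_a)=\|g\|^2-2\langle g,\bar\zeta\rangle+V(g).$$

Given all the noise, $V(g)$ is an average of centered, $k$-wise independent variables. They are bounded by $C\Lambda$ and have variances at most $C\Lambda^2\|g\|^2$. Because $q\le k$ is even, the $q$th moment is the same as under full independence. Integrating Bernstein's inequality gives

$$(\mathbb E|V(g)|^q)^{1/q}\le C(\|g\|\sqrt u+u),\qquad u=\Lambda^2q/N.$$

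Let $W_Q$ be the maximum of $|V(g)|/(\|g\|\sqrt u+u)$ over the net. By (11),

$$(\mathbb EW_Q^2)^{1/2}\le(\mathbb EW_Q^q)^{1/q}\le C|\mathcal N_Q|^{1/q}\lesssim1.$$

**Step 4: summing over cubes.** For every such $g$,

$$\bigl|\mathcal L(g)-\|g\|^2\bigr|\le\tfrac12\|g\|^2+\mathcal E_Q,\qquad\mathcal E_Q=4\|\bar\zeta\mathbf 1_Q\|^2+(W_Q^2+W_Q)u.$$

Comparing $\widehat f$ with a net point within $\delta$ of $f^*$ yields

$$\|(\widehat f-f^*)\mathbf 1_Q\|^2\le3\delta^2\mu(Q)+4\mathcal E_Q.$$

Sum over $Q$ and use (11) and (12) to obtain $\mathbb E\|\widehat f-f^*\|^2\lesssim n^{-1}+\delta^2\log N$. ∎

### S3.3 Proof of the Upper Bound in Theorem 1

Only the range $2\le k<\log N$ remains. Use cubes of side $w\asymp N^{-1/(2+d)}$. On each cube, let $\widehat f$ be the mean response clipped to $[-C_0,C_0]$, or zero if the cube is empty. In this proof $\bar\zeta$ denotes the unclipped average, which also satisfies (12).

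Fix $Q$ with $\mu(Q)>0$, let $c_Q$ be a value of $f^*$ on $Q$, and put

$$S_Q=\frac1N\sum_a\mathbf 1_Q(x_a)(y_a-c_Q).$$

Given the noise, $S_Q$ has mean $\langle\mathbf 1_Q,f^*-c_Q+\bar\zeta\rangle$. Since $k\ge2$, its expected conditional variance is at most $C\mu(Q)/N$. As $f^*$ is Lipschitz,

$$\mathbb ES_Q^2/\mu(Q)\lesssim w^2\mu(Q)+\mathbb E\|\bar\zeta\mathbf 1_Q\|^2+1/N.$$

If $Q$ contains at least $N\mu(Q)/2$ design points, then $\|(\widehat f-c_Q)\mathbf 1_Q\|^2\le4S_Q^2/\mu(Q)$. By Chebyshev's inequality, the opposite event has probability at most $4/(N\mu(Q))$, so it contributes $O(1/N)$. Summing over cubes gives

$$\mathbb E\|\widehat f-f^*\|^2\lesssim n^{-1}+N^{-2/(2+d)}.$$

Since $p_{\min}=1$, the last term is at most $k^2\psi_{N,k}\le\psi_{N,k}\log^2N$. ∎
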